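\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\sS}{\mathsf S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to steer with arbitrary noise}
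\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bounded velocity follower problem when neither the effect of the steering nor the law of the noise is known. The drift rates may vary with time, and the noise need not be Markovian, stationary or a semimartingale. Our main result bounds the minimax regret over a class of models \emph{linearly} by the Shannon capacity of the class. The price per unit of information is explicit, and it cannot be improved in general by more than a universal factor. We deduce polylogarithmic regret under hidden Markov, jump and fractional disturbances. For drift rates of total variation $V$ we show that the minimax regret has order $T^{1/3}V^{2/3}$, up to logarithms. The algorithm steers at full speed towards a weighted average of simulated positions and never explores. It also has a guarantee for individual noise paths, which extends to linear systems with saturating actuators.
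\end{abstract}
\noindent
{\small\textit{2020 MSC:} Primary 93E35; secondary 93E20, 68Q32, 62B10, 94A15\\
\textit{key words:} Bounded velocity follower problem, data-driven stochastic control, non-Markovian noise, input saturation, mutual information, minimax regret}

\section{Introduction}

Stochastic control prescribes how to act once a model has been fixed. If the model must be learned while the system is running, the usual measure of the resulting loss is the regret: the excess of the accumulated cost over that of a controller who knows the model. Fast regret rates are mostly obtained in three steps. One solves the problem under full information, shows that the solution depends smoothly on a few parameters, and estimates these parameters. The first two steps are rarely available when the noise has memory or the system changes over time.

\citet{source} prove a logarithmic regret bound for the bounded velocity follower problem of \citet{benes}, with Brownian noise and two unknown constant drift rates. Their algorithm averages past positions and never estimates the rates themselves. This raises the question of what really determines the cost of learning to steer. We show that Brownian noise, the Markov property, stationarity and identifiability of the steering effect can all be dropped. If one knows in which direction the wheel acts, then the regret is at most proportional to the information that the trajectory reveals about the model.

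\subsection{Problem formulation}

A decision maker chooses the position $u_t\in[0,1]$ of a steering wheel and observes
\begin{equation}\label{dyn}
dX_t=\big((1-u_t)\theta_0(t)+u_t\theta_1(t)\big)\,dt+dN_t,\qquad X_0=0 .
\end{equation}
The cost is $\int_0^TX_t^2\,dt$. The drift rates $\theta_0\le\theta_1$ are unknown integrable functions, and $N$ is a c\`adl\`ag process with $N_0=0$ and unknown law. A model specifies the rates and this law. The decision maker only knows a class $\cM$ that contains the true model.

The benchmark is the optimal non-anticipating control for the true model. It knows all future values of the rates and may depend on the entire past of the noise. In general it is not a threshold control with a fixed level, and no formula for it is available. We write $\Reg(\cM)$ for the minimax regret against this benchmark.

\subsection{Structure of the paper and main contributions}

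Section \ref{sec:full} treats the problem under full information and introduces two numbers $\eps$ and $D$. They express that holding the wheel at one stop for a time $t$ moves the state by at least $\eps t-D$ in the intended direction. Section \ref{sec:learn} contains the algorithm and the results. The main one, Theorem \ref{thm:main}, states that
\begin{equation}\label{headline}
\Reg(\cM)\le C_0\,\frac{D^3}{\eps}\,\big(1+\Capa(\cM)\big),
\end{equation}
up to a remainder for the event that the noise exceeds the allowance $D$. Here $C_0$ is universal, and $\Capa(\cM)$ is the largest possible mutual information between the model and the observed trajectory. The horizon enters only through $D$ and $\Capa(\cM)$. No regularity of the optimal controls is assumed. The other results are the following.
\begin{itemize}
\item The order of \eqref{headline} is attained by suitable classes, for all $D$ and $\eps$ (Theorem \ref{thm:lower}).
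\item Regular finite-dimensional classes have polylogarithmic regret, also under long-range dependent noise. For rates of total variation $V$ the minimax order is $T^{1/3}V^{2/3}$ up to logarithms (Theorem \ref{thm:rates}).
\item Against $n$ arbitrary controllers, each paired with a candidate steering effect, the regret is of order $D^3\eps^{-1}\log n$ on every single noise path within the allowance (Theorem \ref{thm:path}). A version of this holds for multidimensional linear systems with bounded inputs and an unknown scalar gain (Theorem \ref{thm:linear}).
\end{itemize}
Section \ref{sec:prop} develops the two estimates on which the upper bounds rest, and Section \ref{sec:proofs} contains the proofs of the theorems.

The generality has a price. For Brownian noise $D$ is of order $\log T$, so in the two-parameter model of \citet{source} we obtain $\log^4T$ rather than their $\log T$. Our strategies use $T$, $D$ and $\eps$ as inputs, and we make no claim about their computational cost.

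\subsection{Related literature}

Following \citet{source}, \citet{pang} obtain logarithmic regret for reflection control of a Brownian motion with unknown coefficients. Logarithmic or polylogarithmic bounds for episodic parametric diffusion models are given by \citet{basei}, \citet{szpruch} and \citet{blanchet}, and power rates for nonparametric models by \citet{reflect}. These papers concern Markovian models. That minimum variance control can succeed without identifying the system is a classical theme for unconstrained linear models, see \citet{astrom}, \citet{lai} and \citet{vignola}. With a quadratic control cost, unknown linear dynamics in general force regret of order $\sqrt T$ \citep{naive}.

For adversarial disturbances, \citet{foster} and \citet{simchowitz} prove polylogarithmic regret against linear controllers when the system is known and the input is unconstrained. For unknown systems the latter paper gives order $\sqrt T$. \citet{li} obtain order $\sqrt T$ under constraints for a known system. The exponents in $T^{1/3}V^{2/3}$ appear in \citet{baby} for a known system and a varying comparator. For unknown varying linear-quadratic systems the order is $T^{3/5}V^{2/5}$ \citep{luo}.

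The closest work in method is \citet{xu}, who competes with general causal policies by tracking a weighted average of their simulated trajectories. That idea, including the use of the gain in Jensen's inequality, is not ours. There the system is known and the average is tracked by an additional stabilizing feedback. Here the steering effect is unknown, and a wheel that is already at its stop leaves no room for such a feedback.

We also use exponential weights \citep{cbl}, a mixing step modelled on \citet{herbster}, and the entropy bound for capacity of \citet{yang}. Bounds that are linear in mutual information are classical in prediction \citep{merhav} and in log-optimal investment \citep{barron,insider}. In sequential decision problems the typical bound is instead the square root of the horizon times the information \citep{russo}. We know of no earlier bound of the form \eqref{headline} for a control problem with a hard input constraint or an unknown actuator.

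\section{The bounded velocity follower problem with arbitrary noise}\label{sec:full}

Fix $T>0$. Let $\mathbb D$ be the space of c\`adl\`ag paths on $[0,T]$ that start in $0$, with the coordinate filtration, and let $\|\cdot\|$ be the supremum norm. We call $\gamma=\theta_1-\theta_0\ge0$ the \emph{gain} and $\xi_t=N_t+\int_0^t\theta_0(s)\,ds$ the \emph{free path}. By \eqref{dyn}, the \emph{trajectory} of a measurable control $u:[0,T]\to[0,1]$ is
\[
X^u_t=\xi_t+\int_0^t\gamma(s)u_s\,ds .
\]
A \emph{control law} is a progressively measurable map $\phi:[0,T]\times\mathbb D\to[0,1]$. We write $X^\phi$ for the trajectory of $u_t=\phi_t(\xi)$. A \emph{model} $m=(\gamma^m,P^m)$ consists of a gain and a law of $\xi$ with $\E^m\|\xi\|^4<\infty$. Its value is
\[
J^*(m)=\inf_\phi\ \E^m\int_0^T(X^\phi_t)^2\,dt .
\]

Fix $\eps>0$. The \emph{overshoot} $\sigma=\sigma(\gamma,\xi)\in[0,\infty)$ is the smallest number such that, for all $0\le s\le t\le T$,
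\begin{equation}\label{overshoot}
\xi_t-\xi_s\le\sigma-\eps(t-s),\qquad \xi_t-\xi_s+\int_s^t\gamma(r)\,dr\ge\eps(t-s)-\sigma .
\end{equation}
This is a two-sided form of the burstiness of \citet{cruz}. If $\theta_0\le-2\eps$ and $\theta_1\ge2\eps$, then
\begin{equation}\label{sigmaN}
\sigma\le\sigma_N:=\sup_{0\le s\le t\le T}\big(|N_t-N_s|-\eps(t-s)\big).
\end{equation}

\begin{Lemma}\label{lem:barrier}
Let $X=X^u$, $a\in\R$ and $s\in[0,T]$. If $X_s\le a$ and $u=0$ a.e.\ on $\{X>a\}$, then $X\le a+\sigma$ on $[s,T]$. If $X_s\ge a$ and $u=1$ a.e.\ on $\{X<a\}$, then $X\ge a-\sigma$ on $[s,T]$.
\end{Lemma}
\begin{proof}
Let $t>s$ with $X_t>a$, and put $r=\sup\{r'\in[s,t]:X_{r'}\le a\}$. Then $u=0$ a.e.\ on $(r,t]$, and $X_r\le a$ or $X_{r-}\le a$. By \eqref{overshoot}, both $X_t-X_r=\xi_t-\xi_r$ and $X_t-X_{r-}=\xi_t-\xi_{r-}$ are at most $\sigma$. The second claim is symmetric.
\end{proof}

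We cannot solve the control problem, and we do not need to. The only structural fact we use is that large deviations from the target never pay.

\begin{Lemma}\label{lem:clip}
For every gain $\gamma$, every $D>0$ and every control law $\phi$ there is a control law $\tilde\phi$ such that $|X^{\tilde\phi}|\le|X^\phi|\wedge3D$ on $[0,T]$ whenever $\sigma(\gamma,\xi)\le D$.
\end{Lemma}
\begin{proof}
Let $\psi(x)=1\wedge(2-x/D)^+$. Let $U^+$ and $U^-$ be the trajectories of the Lipschitz feedbacks $u=\psi(U^+)$ and $u=\psi(U^-+3D)$. By Picard iteration they exist and come from control laws. The minimum of two trajectories is again a trajectory: their difference is absolutely continuous, and one uses at each time the control of the lower one. The same holds for the maximum. Hence $(X^\phi\wedge U^+)\vee U^-$ is the trajectory of a control law $\tilde\phi$.

Let $\sigma\le D$. Lemma \ref{lem:barrier} gives $U^+\le3D$ and $U^-\ge-3D$. Until $U^+$ first enters $[D,\infty)$ its control equals $1$, so it dominates every trajectory. From then on $U^+\ge0$, again by Lemma \ref{lem:barrier}. Thus $U^+_t<Y_t$ implies $U^+_t\ge0$ for every trajectory $Y$. Symmetrically, $U^-_t>Y_t$ implies $U^-_t\le0$. So both truncations move a trajectory towards $0$ without crossing it, and the claim follows.
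\end{proof}

We shall also delay controls. Extend $\gamma$ and $u$ by zero outside $[0,T]$. A change of variables shows that replacing $u_t$ by $u_{t-h}$ changes the trajectory uniformly by at most
\begin{equation}\label{delay}
\omega_\gamma(h):=\int_0^T|\gamma(t+h)-\gamma(t)|\,dt+\sup_t\int_t^{t+h}\gamma(s)\,ds .
\end{equation}
Since $\gamma$ is integrable, $\omega_\gamma(h)\to0$ as $h\to0$.

\section{Learning the optimal control}\label{sec:learn}

A decision maker who does not know $\gamma$ cannot observe $\xi$. A \emph{strategy} $\sS$ therefore consists of a grid $t_k=kh$, where $h=T/n$, and a rule that gives $u_t$ for $t\in[t_k,t_{k+1})$ as a measurable function of $t$ and $X|_{[0,t_k]}$. The state is then defined cell by cell for every pair $(\gamma,\xi)$. A randomized strategy draws one of finitely many strategies at time zero. Let $J(m,\sS)$ be the expected cost in model $m$ and put
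\[
\Reg(m,\sS)=J(m,\sS)-J^*(m),\qquad \Reg(\cM)=\inf_{\sS\text{ randomized}}\ \sup_{m\in\cM}\Reg(m,\sS).
\]
For a given gain, every strategy induces a control law, and every control law delayed by $h$ is induced by a strategy. So \eqref{delay} shows that
\begin{equation}\label{value}
J^*(m)=\inf_\sS J(m,\sS).
\end{equation}

Our algorithm takes as input numbers $D,\eps>0$, a finite set $\cA$ of \emph{candidates} and a strictly positive probability vector $\pi$ on $\cA$. Candidate $i$ consists of a gain $\gamma^i$ and a control law $\phi^i$. Let $\tilde\phi^i$ be the corresponding law from Lemma \ref{lem:clip}. We set
\begin{equation}\label{RL}
R=14D,\qquad \Lambda=1056\,D^2/\eps,\qquad \omega=\max_{i\in\cA}\omega_{\gamma^i}(h),
\end{equation}
\begin{equation}\label{etarho}
\eta=\frac1{48\Lambda R},\qquad \rho=\frac{4Rh}{\Lambda},
\end{equation}
and take $h$ so small that $\rho\le1/2$, $\omega\le D$ and $40DT\omega\le D^3/\eps$. Each candidate reconstructs the free path as if its own gain were correct, and computes where its own control would have led:
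\[
\xi^i_t=X_t-\int_0^t\gamma^iu\,ds,\qquad u^i_t=\tilde\phi^i_{t-h}(\xi^i),\qquad Y^i_t=X_t+\int_0^t\gamma^i(u^i-u)\,ds .
\]
Here $u^i_t=0$ for $t<h$.

\vspace{.3cm}
\noindent\textbf{Algorithm (Weighted Position Averaging, WPA)}
\begin{enumerate}
\item Start with $k=0$, $q_0=\pi$ and $\cA_0=\cA$.
\item\label{step:steer} On $[t_k,t_{k+1})$ put $\bar Y_t=\sum_iq_k(i)Y^i_t$. Use $u=1$ on this cell if $X_{t_k}\le\bar Y_{t_k}$, and $u=0$ otherwise. Then increase $k$ by one.
\item\label{step:exp} Put $\ell_k(i)=\int_{t_{k-1}}^{t_k}|Y^i_t|^2dt$. Let $q_k'$ be the probability vector proportional to $q_{k-1}e^{-\eta\ell_k}$.
\item\label{step:kill} Put $\cA_k=\{i\in\cA_{k-1}:|Y^i_{t_k}|\le4D\}$ and $q_k''=q_k'(\,\cdot\mid\cA_k)$.
\item\label{step:mix} Choose a probability vector $p_k$ on $\cA_k$, the \emph{hint}, and put $q_k=(1-\rho)q_k''+\rho p_k$. If $k<n$, return to step \ref{step:steer}.
\end{enumerate}
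If some $\cA_k$ is empty, the algorithm uses $u=0$ from then on and we put $q_n=\pi$. Thus WPA is a threshold control with the moving level $\bar Y$, and it only uses the two stops of the wheel. We call the version with $p_k=q_k''$ \emph{plain}. Throughout, $C_0=10^6$; we have not tried to optimize it.

\begin{Th}\label{thm:path}
For every pair $(\gamma,\xi)$ with $\sigma(\gamma,\xi)\le D$ and every candidate $i$ with $\gamma^i=\gamma$, plain WPA satisfies $\|X\|\le16D$ and
\[
\int_0^TX_t^2\,dt\le\int_0^T(X^{\phi^i}_t)^2\,dt+C_0\frac{D^3}{\eps}\Big(1+\log\frac1{\pi(i)}\Big).
\]
\end{Th}

The gain cannot be read off from the observations in this setting, since every pair $(\gamma^i,\xi^i)$ reproduces them. The same fact lets us treat a continuum of gains.

\begin{Cor}\label{cor:cont}
Let $T\ge2$ and let $\Phi$ be a finite set of control laws with $\|\phi(\xi)-\phi(\xi')\|\le c\|\xi-\xi'\|$ for all $\xi,\xi'$. There is a strategy such that, for every constant gain $\gamma\in[0,\Gamma]$ and every $\xi$ with $\sigma(\gamma,\xi)\le D$,
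\[
\int_0^TX_t^2\,dt\le\min_{\phi\in\Phi}\int_0^T(X^\phi_t)^2\,dt+C\log(T|\Phi|),
\]
where $C$ depends only on $D,\eps,\Gamma$ and $c$.
\end{Cor}
\begin{proof}
Both statements are proved in Section \ref{sec:proofpath}.
\end{proof}

We return to classes of models. Given a finitely supported prior $\pi$ on $\cM$, let $\Theta$ have law $\pi$, let $\xi$ have conditional law $P^\Theta$, and let the gain be $\gamma^\Theta$. Write $I(\Theta;X)$ for the mutual information between $\Theta$ and the path $X$ produced by a strategy. The \emph{capacity} of $\cM$ is
\[
\Capa(\cM)=\sup_{\pi,\sS}I(\Theta;X).
\]
Let $\P^{m,\sS}$ be the law of $X$ in model $m$, and put $\cK(m,m')=\sup_\sS\KL(\P^{m,\sS}\|\P^{m',\sS})$. Let $\cN(r)$ be the smallest size of a set $\cM'\subset\cM$ such that $\min_{m'\in\cM'}\cK(m,m')\le r$ for all $m\in\cM$. Finally, put
\[
\Xi^4=\sup_{m\in\cM}\E^m\Big(\|\xi\|+\int_0^T\gamma^m\,dt\Big)^4,\qquad
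\operatorname{rem}(D)=T\,\Xi^2\sup_{m\in\cM}P^m(\sigma>D)^{1/2}.
\]

\vspace{.3cm}
\noindent\textbf{Algorithm (Bayesian WPA)}
\begin{enumerate}
\item As candidates take the pairs $(\gamma^m,\phi^m)$ for $m$ in the support of $\pi$, where $\phi^m$ has expected cost at most $J^*(m)+D^3/\eps$ in model $m$.
\item Run WPA with the hints $p_k(m)=\P\big(\Theta=m\ \big|\ X|_{[0,t_k]},\ \sigma\le D\big)$.
\end{enumerate}
Our main result is the following.

\begin{Th}\label{thm:main}
Let $\cM$ be a class of models with $\Xi<\infty$, and let $D,\eps>0$.
\begin{enumerate}
\item For every finitely supported prior $\pi$, Bayesian WPA satisfies
\[
\sum_m\pi(m)\Reg(m,\mathrm{WPA})\le C_0\frac{D^3}{\eps}\big(1+I(\Theta;X)\big)+\operatorname{rem}(D).
\]
\item If $\cN(r)<\infty$ for all $r>0$, in particular if $\cM$ is finite, then
\[
\Reg(\cM)\le C_0\frac{D^3}{\eps}\big(1+\Capa(\cM)\big)+\operatorname{rem}(D),
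\qquad \Capa(\cM)\le\inf_{r>0}\big(r+\log\cN(r)\big).
\]
\end{enumerate}
\end{Th}
\begin{proof}
See Section \ref{sec:proofmain}.
\end{proof}

The factor $D^3/\eps$ and the linear dependence on the capacity are both necessary.

\begin{Th}\label{thm:lower}
Let $D,\eps>0$, let $n\ge1$ be an integer and let $T\ge nD/\eps$. There is a class $\cM$ of $2^n$ models, each with a deterministic free path and $\sigma\le D$, such that
\[
\Reg(\cM)\ge\frac{nD^3}{8\eps}\ge\frac{D^3}{16\eps}\big(1+\Capa(\cM)\big).
\]
\end{Th}
\begin{proof}
See Section \ref{sec:prooflower}.
\end{proof}

Since the free paths are deterministic, the same example shows that Theorem \ref{thm:path} is sharp for uniform $\pi$.

For concrete rates, let $T\ge2$ and $N=W+Z$. Here $W$ is a standard Brownian motion, and $Z$ is an independent process whose law $Q_\vartheta$ depends on an unknown $\vartheta\in[0,1]^k$. We assume that, with constants $a,c>0$ and for all $\vartheta,\vartheta'$,
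\begin{equation}\label{noise}
\KL(Q_\vartheta\|Q_{\vartheta'})\le T^c|\vartheta-\vartheta'|,\qquad \E\|N\|^4\le cT^4,\qquad \P(\sigma_N>c\log^aT)\le T^{-6}.
\end{equation}
Let $\cM_V$ be the class of all models with such a noise, in which $-\theta_0$ and $\theta_1$ take values in $[2\eps,M]$ and have total variation at most $V$. Thus $\cM_0$ has unknown constant rates.

\begin{Th}\label{thm:rates}
There is a constant $C$, depending only on $a,c,k,\eps$ and $M$, such that the following holds.
\begin{enumerate}
\item $\Reg(\cM_0)\le C\log^{3a+1}T$.
\item $\Reg(\cM_V)\le C\,T^{1/3}V^{2/3}\log^{3a}T$ for all $V\ge1$.
\item If $N=W$, $\eps=1/4$ and $M=3/2$, then $\Reg(\cM_V)\ge C^{-1}T^{1/3}V^{2/3}$ for all $T\ge C$ and $1\le V\le\sqrt T$.
\end{enumerate}
\end{Th}
\begin{proof}
See Section \ref{sec:proofrates}.
\end{proof}

\begin{Remark}\label{rem:noise}
Suppose that $\P(|N_t-N_s|>x+\eps(t-s))\le C\exp(-x^{1/a}/C)$ for all $s<t$ and $x>0$, and that the oscillation of $N$ on unit intervals has the same tail. Then a union bound over integer times gives the last condition in \eqref{noise}. For $N=W$ this applies with $a=1$. By the usual Chernoff and Gaussian bounds, \eqref{noise} also covers the following choices of $Z$, with unknown parameters in compact subsets of $(0,\infty)$.
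\begin{itemize}
\item The integral of a function of a hidden finite Markov chain with unknown transition rates, provided that the stationary mean lies in $[-\eps/2,\eps/2]$. Here $a=1$, and the drift in single states may overpower the steering.
\item A compound Poisson process with centred Gaussian jumps of unknown intensity and variance. Again $a=1$.
\item A fractional Brownian motion with a given Hurst index $H$. Here $a=\max\{1,1/(2-2H)\}$.
\end{itemize}
\end{Remark}

Our last result concerns linear systems in $\R^d$, written as
\[
X^u=\xi+\gamma\,\cG u,\qquad (\cG u)_t=\int_0^te^{(t-s)A}Bu_s\,ds,\qquad u_t\in\cU .
\]
The set $\cU$ is compact and convex, the constant $\gamma\in[1,\Gamma]$ is unknown, and $\xi$ is an arbitrary c\`adl\`ag path. The known pair $(A,B)$ is stabilizable, and no eigenvalue of $A$ has positive real part. These are exactly the systems that can be globally stabilized by bounded inputs \citep{sussmann}. At the start of each cell, advisers $i\in\cA$ announce $\cU$-valued controls $u^i$ for that cell. So does a further, cautious adviser, whose control $v$ is such that $\cU$ contains the closed ball of radius $r>0$ around $v_t$. All advice may depend on the past in any way.

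\begin{Th}\label{thm:linear}
For every $D>0$ there is a constant $C=C(A,B,\cU,r,\Gamma,D)$ with the following property. For every $T$, every $\pi$ and every sufficiently fine grid there is a $\cU$-valued strategy such that
\[
\int_0^T|X_t|^2dt\le\int_0^T|X^{u^i}_t|^2dt+C\Big(1+\log\frac1{\pi(i)}\Big)
\]
for all $\gamma$, $\xi$ and $i$ with $\|X^v\|\le D$ and $\|X^{u^i}\|\le D$.
\end{Th}
\begin{proof}
See Section \ref{sec:prooflinear}.
\end{proof}

For instance, $v=0$ qualifies if $\|\xi\|\le D$ and $0$ is an interior point of $\cU$.

\section{Properties of weighted position averages}\label{sec:prop}

The lag $\bar Y-X$ contains no noise, because $Y^i-X$ does not. It is created when the weights change, that is, by the jumps
\[
\Delta_k=\sum_i\big(q_k(i)-q_{k-1}(i)\big)Y^i_{t_k},\qquad k=1,\dots,n-1 .
\]
We first show that a jump costs at most $\Lambda|\Delta_k|$, whatever the gains of the candidates are. We then show that these costs are covered by the convexity gain from averaging and by the information in the hints. The link between the two steps is the condition
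\begin{equation}\label{bounded}
|Y^i_t|\le R,\qquad |(Y^i_t-X_t)-(Y^i_s-X_s)|\le\omega\qquad\text{for }0\le k<n,\ i\in\cA_k,\ s,t\in[t_k,t_{k+1}].
\end{equation}

\begin{Lemma}\label{lem:track}
Let $\sigma(\gamma,\xi)\le D$ and $\gamma^{i^*}=\gamma$. For any choice of hints, WPA has the following properties.
\begin{enumerate}
\item $i^*\in\cA_n$, and $\int_0^T(Y^{i^*}_t)^2dt\le\int_0^T(X^{\phi^{i^*}}_t)^2dt+7DT\omega$.
\item Condition \eqref{bounded} holds, and $\|X\|\le16D$.
\item $\int_0^TX_t^2\,dt\le\int_0^T\bar Y_t^2\,dt+\Lambda\sum_{k=1}^{n-1}|\Delta_k|+32DT\omega$.
\end{enumerate}
\end{Lemma}
\begin{proof}
1. We have $\xi^{i^*}=\xi$, so $Y^{i^*}$ is the true trajectory of the delayed law $\tilde\phi^{i^*}$. Lemma \ref{lem:clip} and \eqref{delay} give $|Y^{i^*}|\le(|X^{\phi^{i^*}}|\wedge3D)+\omega$. Both claims follow because $\omega\le D$.

2. The second inequality in \eqref{bounded} holds since $\gamma^i$ has integral at most $\omega$ over a cell. For $i\in\cA_k$ and $t\in[t_k,t_{k+1}]$ it yields
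\[
|Y^i_t|\le|Y^{i^*}_t|+|Y^i_{t_k}-Y^{i^*}_{t_k}|+2\omega\le4D+8D+2D=R .
\]
The lag $L=\bar Y-X$ varies by at most $\omega$ within a cell. If $t\in[t_k,t_{k+1})$ and $X_t>15D$, then $L_t<-D$, hence $L_{t_k}<0$ and $u_t=0$. Likewise $X_t<-15D$ implies $u_t=1$. Lemma \ref{lem:barrier} gives $\|X\|\le16D$.

3. If $u=1$ on $[s,t]$, then $32D\ge X_t-X_s\ge\eps(t-s)-D$. The case $u=0$ is symmetric. So the wheel never stays at one stop for longer than $\tau=33D/\eps$. Inside the cell $[t_k,t_{k+1})$ we have
\[
\dot L_t=\sum_iq_k(i)\gamma^i(t)(u^i_t-u_t).
\]
All gains are nonnegative. Hence $L$ does not increase inside a cell with $u=1$, and does not decrease inside a cell with $u=0$. At $t_k$ it jumps by $\Delta_k$. We claim that
\begin{equation}\label{lag}
|L_t|\le\omega+\sum_{l\ge1:\ t-\tau\le t_l\le t}|\Delta_l|,\qquad 0\le t<T .
\end{equation}
Let $t\in[t_k,t_{k+1})$. If $L_{t_k}<0$, then $L_t\le\omega$. Otherwise let $j$ be minimal with $L_{t_j},\dots,L_{t_k}\ge0$. Then $u=1$ on $[t_j,t]$. So $t-t_j\le\tau$, and on this interval $L$ can only increase by jumps. Moreover, either $j=0$ and $L_0=0$, or $L_{t_{j-1}}<0$ and therefore $L_{t_j-}\le\omega$. This proves the upper bound for $L_t$ in \eqref{lag}, and the lower bound follows in the same way.

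Now integrate \eqref{lag}, and use $X^2-\bar Y^2\le2|X||L|\le32D|L|$ and $32D\tau=\Lambda$.
\end{proof}

For a probability vector $q$ and $y:\cA\to\R^d$ we write $\ip qy=\sum_iq(i)y(i)$ and $\Var_q(y)=\ip q{|y-\ip qy|^2}$. We use the Donsker--Varadhan inequality
\begin{equation}\label{DV}
\textstyle\int f\,dP\le\KL(P\|P')+\log\int e^f\,dP',
\end{equation}
valid for probability measures $P,P'$ and bounded measurable $f$. The next estimate is a standard consequence.

\begin{Lemma}\label{lem:transport}
Let $\tilde q\ll q$, let $|y|\le R$ on the support of $q$, and let $0<s\le1/(2R)$. Then
\[
|\ip{\tilde q}y-\ip qy|\le s\Var_q(y)+s^{-1}\KL(\tilde q\|q).
\]
\end{Lemma}
\begin{proof}
For a unit vector $w$ put $f=s\,w\cdot(y-\ip qy)$. Then $|f|\le1$, so $e^f\le1+f+f^2$ and $\log\ip q{e^f}\le s^2\Var_q(y)$. Apply \eqref{DV} and maximize over $w$.
\end{proof}

The following proposition concerns the weights only. We state it in $\R^d$ and for a general rule of discarding candidates, in order to use it again for Theorem \ref{thm:linear}.

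\begin{Prop}\label{prop:weights}
Let $R,\Lambda,\omega>0$ be arbitrary, define $\eta$ and $\rho$ by \eqref{etarho}, and assume $\rho\le1/2$. Let $X$ and $Y^i$ be c\`adl\`ag paths in $\R^d$, and let $\cA=\cA_0\supset\dots\supset\cA_n\ni i^*$ be sets such that \eqref{bounded} holds. Form the weights as in steps \ref{step:exp}--\ref{step:mix} with these sets, and put $r_k=\log(q_k/q_k'')$ on $\cA_k$. Then
\[
\int_0^T\big(|\bar Y_t|^2-|Y^{i^*}_t|^2\big)dt+\Lambda\sum_{k=1}^{n-1}|\Delta_k|
\le\frac1\eta\Big(\log\frac{q_n(i^*)}{\pi(i^*)}+\sum_{k=1}^n\big(\ip{p_k}{r_k}-r_k(i^*)\big)\Big)+T\omega^2 .
\]
\end{Prop}
\begin{proof}
Note that $q_k$ has support $\cA_k$ and that $h\le\Lambda/(8R)$. For $1\le k\le n$ put $v_k=\int_{t_{k-1}}^{t_k}\Var_{q_{k-1}}(Y_t)\,dt$, so that
\begin{equation}\label{jensen}
\int_{t_{k-1}}^{t_k}|\bar Y_t|^2dt=\ip{q_{k-1}}{\ell_k}-v_k .
\end{equation}
The standard deviation is a seminorm that ignores the common term $X_t$. By \eqref{bounded} it therefore varies by at most $\omega$ on a closed cell, and
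\begin{equation}\label{endpoint}
h\Var_{q_{k-1}}(Y_t)\le2v_k+2h\omega^2,\qquad t\in[t_{k-1},t_k].
\end{equation}
Let $y=Y_{t_k}$. Lemma \ref{lem:transport} with $s=h/(12\Lambda)$ reads
\begin{equation}\label{move}
\Lambda|\ip{\tilde q}y-\ip qy|\le\frac h{12}\Var_q(y)+\frac{12\Lambda^2}h\KL(\tilde q\|q).
\end{equation}
We split $\Delta_k$ according to the three updates.

\emph{Exponential weighting.} Let $x=\eta(\ip{q_{k-1}}{\ell_k}-\ell_k)$ and $Z_k=\ip{q_{k-1}}{e^x}\ge1$, so that $q_k'=q_{k-1}e^x/Z_k$. On $\cA_{k-1}$ we have $|x|\le\eta hR^2\le1/384$. The map $|\cdot|^2$ is $2R$-Lipschitz on the ball of radius $R$, so the Cauchy--Schwarz inequality gives $\ip{q_{k-1}}{x^2}\le4\eta^2R^2hv_k$. Since $\ip{q_{k-1}}x=0$, we obtain
\begin{equation}\label{logZ}
\eta^{-1}\log Z_k\le\eta^{-1}\ip{q_{k-1}}{x^2}\le v_k/96
\end{equation}
and
\[
\KL(q_k'\|q_{k-1})\le\ip{q_k'}x=Z_k^{-1}\ip{q_{k-1}}{x(e^x-1)}\le2\ip{q_{k-1}}{x^2}\le8\eta^2R^2hv_k .
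\]
We have $96\Lambda^2\eta^2R^2=1/24$. Thus \eqref{endpoint} and \eqref{move} give
\begin{equation}\label{movea}
\Lambda|\ip{q_k'}y-\ip{q_{k-1}}y|\le\tfrac5{24}v_k+\tfrac16h\omega^2 .
\end{equation}

\emph{Discarding.} Let $a_k=1-q_k'(\cA_k)<1$. The $\ell^1$-distance between $q_k''$ and $q_k'$ is $2a_k$, so
\begin{equation}\label{moveb}
\Lambda|\ip{q_k''}y-\ip{q_k'}y|\le2\Lambda Ra_k\le-\eta^{-1}\log(1-a_k).
\end{equation}

\emph{Mixing.} Since $\ip{q_k''}{r_k}=-\KL(q_k''\|q_k)\le0$, we have
\[
0\le\KL(q_k\|q_k'')=(1-\rho)\ip{q_k''}{r_k}+\rho\ip{p_k}{r_k}\le\rho\ip{p_k}{r_k}.
\]
Moreover, $q_k''\le2q_k$ implies $\Var_{q_k''}(y)\le2\Var_{q_k}(y)$. For $k<n$ we apply \eqref{endpoint} on the next cell. As $12\Lambda^2\rho/h=1/\eta$, inequality \eqref{move} gives
\begin{equation}\label{movec}
\Lambda|\ip{q_k}y-\ip{q_k''}y|\le\tfrac13v_{k+1}+\tfrac13h\omega^2+\eta^{-1}\ip{p_k}{r_k}.
\end{equation}

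We sum \eqref{movea}--\eqref{movec} over $k<n$ and add nonnegative terms for $k=n$. This yields
\begin{equation}\label{summove}
\Lambda\sum_{k=1}^{n-1}|\Delta_k|\le\frac{13}{24}\sum_{k=1}^nv_k+T\omega^2+\frac1\eta\sum_{k=1}^n\big(\ip{p_k}{r_k}-\log(1-a_k)\big).
\end{equation}
On the other hand, the definition of the weights shows that
\[
\eta\big(\ip{q_{k-1}}{\ell_k}-\ell_k(i^*)\big)=\log\frac{q_k(i^*)}{q_{k-1}(i^*)}+\log Z_k+\log(1-a_k)-r_k(i^*).
\]
Summing over $k$ and using \eqref{jensen} and \eqref{logZ}, we get
\[
\int_0^T\big(|\bar Y_t|^2-|Y^{i^*}_t|^2\big)dt\le-\frac{95}{96}\sum_{k=1}^nv_k+\frac1\eta\Big(\log\frac{q_n(i^*)}{\pi(i^*)}+\sum_{k=1}^n\big(\log(1-a_k)-r_k(i^*)\big)\Big).
\]
Adding \eqref{summove} proves the claim.
\end{proof}

\section{Proof of the regret bounds}\label{sec:proofs}

We combine Lemma \ref{lem:track} with Proposition \ref{prop:weights}. The discretization errors add up to at most $40DT\omega\le D^3/\eps$. So whenever $\sigma(\gamma,\xi)\le D$ and $\gamma^i=\gamma$, WPA with any hints satisfies
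\begin{equation}\label{master}
\int_0^T\big(X_t^2-(X^{\phi^i}_t)^2\big)dt\le\frac1\eta\Big(\log\frac{q_n(i)}{\pi(i)}+\sum_{k=1}^n\big(\ip{p_k}{r_k}-r_k(i)\big)\Big)+\frac{D^3}\eps .
\end{equation}
By \eqref{RL} and \eqref{etarho}, $1/\eta=709632\,D^3/\eps$.

\subsection{Proof of Theorem \ref{thm:path} and Corollary \ref{cor:cont}}\label{sec:proofpath}

\begin{proof}[Proof of Theorem \ref{thm:path}]
For plain WPA we have $r_k=0$. Use $q_n(i)\le1$ in \eqref{master}. The bound on $\|X\|$ is part of Lemma \ref{lem:track}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cont}]
Run plain WPA with $D+1$ in place of $D$ and with the uniform prior on all pairs $(\gamma',\phi)$, where $\gamma'\in T^{-3}\mathbb Z\cap[0,\Gamma]$ and $\phi\in\Phi$. Let $u$ be the resulting control for $(\gamma,\xi)$. Choose $\gamma'$ with $|\gamma-\gamma'|\le T^{-3}$ and put $\xi'_t=\xi_t+(\gamma-\gamma')\int_0^tu\,ds$. By induction over the cells, the algorithm produces the same $u$ and $X$ for $(\gamma',\xi')$.

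We have $\|\xi'-\xi\|\le T^{-2}$ and $\sigma(\gamma',\xi')\le D+1$. The trajectories of $\phi$ for the two pairs differ by at most $C/T$. Theorem \ref{thm:path}, applied to $(\gamma',\xi')$, therefore gives
\[
\|X\|_{L^2}^2\le\big(\|X^\phi\|_{L^2}+CT^{-1/2}\big)^2+C\log(T|\Phi|),\qquad \|X\|_{L^2}\le16(D+1)\sqrt T .
\]
If $\|X^\phi\|_{L^2}\ge\|X\|_{L^2}$ there is nothing to prove. Otherwise the cross term in the square is bounded by a constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}[Proof of Theorem \ref{thm:main}]
1. Let $G=\{\sigma(\gamma^\Theta,\xi)\le D\}$. Every trajectory is bounded by $\|\xi\|+\int_0^T\gamma\,dt$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{bad}
\E\Big[1_{G^c}\int_0^TX_t^2\,dt\Big]\le\operatorname{rem}(D).
\end{equation}
If $\P(G)=0$, this proves the claim for any hints. Otherwise put $\mathbb Q=\P(\,\cdot\mid G)$.

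The hints are defined recursively. Once $p_1,\dots,p_{k-1}$ are fixed as functions of the observations, the joint law of $\Theta$, $\xi$ and $X|_{[0,t_k]}$ is determined. We let $p_k$ be a version of $\mathbb Q(\Theta\in\cdot\mid X|_{[0,t_k]})$. On $G$ we have $\Theta\in\cA_k$ by Lemma \ref{lem:track}, and $\cA_k$ is a function of $X|_{[0,t_k]}$. Hence $p_k$ is $\mathbb Q$-a.s.\ concentrated on $\cA_k$. On the exceptional set we take $p_k=q_k''$.

The vector $r_k$ is a function of $X|_{[0,t_k]}$. On $G$ it is bounded, since all weights $q_k(i)$ and $q_k''(i)$ with $i\in\cA_k$ are at least $\pi(i)e^{-\eta R^2T}(1-\rho)^n$. By the choice of $p_k$,
\[
\E_{\mathbb Q}\big[\ip{p_k}{r_k}-r_k(\Theta)\big]=0 .
\]
Next, $q_n$ is a probability vector that depends only on $X$. So $q_n(\Theta)/\pi(\Theta)$ has mean $1$ under the product of the laws of $\Theta$ and $X$. We apply \eqref{DV} to the joint law and this product, and obtain
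\[
\E\Big[1_G\log\frac{q_n(\Theta)}{\pi(\Theta)}\Big]\le\E\log\Big(1+\frac{q_n(\Theta)}{\pi(\Theta)}\Big)\le I(\Theta;X)+\log2 .
\]
Now take $i=\Theta$ in \eqref{master} and integrate over $G$. Together with \eqref{bad} and the choice of $\phi^m$, this gives
\[
\E\int_0^TX_t^2\,dt\le\E J^*(\Theta)+\frac{I(\Theta;X)+\log2}\eta+\frac{2D^3}\eps+\operatorname{rem}(D),
\]
which implies the first claim.

2. Let $\cM'\subset\cM$ be finite. The regret vectors $(\Reg(m,\sS))_{m\in\cM'}$ of randomized strategies form a convex subset of $\R^{\cM'}$, and the priors on $\cM'$ form a compact simplex. By the minimax theorem and part 1,
\begin{equation}\label{finite}
\Reg(\cM')=\max_\pi\inf_\sS\sum_m\pi(m)\Reg(m,\sS)\le C_0\frac{D^3}\eps\big(1+\Capa(\cM)\big)+\operatorname{rem}(D).
\end{equation}
Suppose that $\cK(m,m')\le r$. The cost $f=\int_0^TX_t^2dt$ has second moment at most $T^2\Xi^4$ under both $P=\P^{m,\sS}$ and $P'=\P^{m',\sS}$. Since $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$, we get
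\[
|J(m,\sS)-J(m',\sS)|\le\Big(\int f^2\big(\sqrt{dP}+\sqrt{dP'}\big)^2\Big)^{1/2}\sqrt r\le2T\Xi^2\sqrt r .
\]
This bound passes to randomized strategies by averaging, and to $J^*$ by \eqref{value}. If $\cM'$ is the set in the definition of $\cN(r)$, it follows that $\Reg(\cM)\le\Reg(\cM')+4T\Xi^2\sqrt r$. We insert \eqref{finite} and let $r\to0$.

For the bound on the capacity we follow \citet{yang}. Fix $\sS$ and let $\bar P$ be the uniform mixture of the laws $\P^{m',\sS}$, $m'\in\cM'$. Then $\bar P\ge\P^{m',\sS}/\cN(r)$ for each $m'$, and therefore
\[
I(\Theta;X)\le\sum_m\pi(m)\KL(\P^{m,\sS}\|\bar P)\le r+\log\cN(r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\theta_1=-\theta_0=2\eps$. For $z\in\{-1,1\}^n$, let $N$ jump by $z_kD$ at time $s_k=(k-\frac12)D/\eps$ and be constant otherwise. An interval that contains $j$ jumps has length at least $(j-1)D/\eps$, so $\sigma\le D$ by \eqref{sigmaN}.

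A controller who knows $z$ rests at $0$, moves at full speed so as to reach $-z_kD/2$ just before $s_k$, and returns at full speed after the jump. This costs $2(D/2)^3/(6\eps)=D^3/(24\eps)$ per jump.

Now let $z$ be uniformly distributed and consider any randomized strategy. Then $x=X_{s_k-}$ is independent of $z_k$, and $|X_{s_k+t}|\ge|x+z_kD|-2\eps t$ for $0\le t\le D/(2\eps)$. Since $|x+D|+|x-D|\ge2D$, Jensen's inequality gives $\E X_{s_k+t}^2\ge(D-2\eps t)^2$. So each jump costs at least $D^3/(6\eps)$ in expectation, and the average regret is at least $nD^3/(8\eps)$. Finally, $1+\Capa(\cM)\le1+n\log2\le2n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}\label{sec:proofrates}

\begin{proof}[Proof of parts 1 and 2]
Take $D=c\log^aT$. By \eqref{sigmaN} and \eqref{noise} we have $\Xi\le CT$ and $\operatorname{rem}(D)\le C$. Conditionally on $Z$, the process $X-Z$ is a Brownian motion with a bounded non-anticipating drift. Girsanov's theorem and the chain rule for the law of $(Z,X)$ give
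\[
\cK(m,m')\le\KL(Q_\vartheta\|Q_{\vartheta'})+\frac12\int_0^T\max_{j=0,1}|\theta_j(t)-\theta_j'(t)|^2dt .
\]
For $\cM_0$, a grid in the $k+2$ parameters shows that $\cN(r)$ is finite for all $r$ and that $\log\cN(1)\le C\log T$. Part 1 now follows from Theorem \ref{thm:main}.

The monotone functions with values in $[0,1]$ can be covered by $\exp(C/\delta)$ balls of radius $\delta$ in $L^2(dt/T)$ \citep[Theorem 2.7.5]{vdv}. A function of bounded variation is a difference of two monotone functions, and the centres of a cover can be moved into the class at the cost of doubling the radius. For $V\ge1$ it follows that $\cN(r)$ is always finite, and that
\[
\log\cN(r)\le CV\sqrt{T/r}+C\log T,\qquad r\ge1 .
\]
The choice $r=T^{1/3}V^{2/3}$ in Theorem \ref{thm:main} proves part 2.
\end{proof}

\begin{proof}[Proof of part 3]
Divide $[0,T]$ into $n=\lceil T^{1/3}V^{2/3}\rceil$ blocks of length $l=T/n\ge T^{1/3}/2$, and put $\mu=1/(8\sqrt l)$. On block $k$ let
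\[
\theta_0=-1+z_k\mu,\qquad \theta_1=1+z_k\mu,
\]
with independent uniform signs $z_k$. We have $\mu\le1/2$, and the total variation is at most $2n\mu\le V$. So all these models lie in $\cM_V$, and it suffices to bound the average regret of a non-randomized strategy from below.

The gain is $2$ in all these models. Hence the strategy induces a single control law, which we replace by the law of Lemma \ref{lem:clip} with $D=c\log T$, where $c$ is such that $\P(\sigma_N>D)\le T^{-6}$ (Remark \ref{rem:noise}). This raises the expected cost by at most a constant, and afterwards
\begin{equation}\label{third}
\E\|X\|^3\le C\log^3T .
\end{equation}

\emph{Reduction to steering errors.} We use the solution of the ergodic Hamilton--Jacobi--Bellman equation found by \citet{source}. For $z=\pm1$ put $\delta_z=-z\mu/(1-\mu^2)$ and
\[
\varphi_z(x)=\frac{(x-\delta_z)^2}{2(1-\mu^2)}+\frac{|x-\delta_z|^3}{3\big(1-z\mu\operatorname{sgn}(x-\delta_z)\big)} .
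\]
This function is $C^2$. With $b=-1+2u+z\mu$ and $\bar c=\frac14(1-\mu)^{-2}+\frac14(1+\mu)^{-2}$, differentiation shows that
\[
b\varphi_z'(x)+\tfrac12\varphi_z''(x)+x^2-\bar c=g_z(x,u):=2\,|u-1_{\{x\le\delta_z\}}|\,|\varphi_z'(x)| .
\]
Moreover, $|\varphi_z'(x)|\ge|x-\delta_z|$ and $|\varphi_1(x)-\varphi_{-1}(x)|\le C\mu(1+|x|^3)$. We apply It\^o's formula on each block and collect the boundary terms. For every control that satisfies \eqref{third} this gives
\[
\Big|\E\int_0^TX_t^2\,dt-\bar cT-\sum_{k=1}^nE_k\Big|\le C(1+n\mu)\log^3T,\qquad E_k:=\E\int_{(k-1)l}^{kl}g_{z_k}(X_t,u_t)\,dt .
\]
A controller who knows the signs can use $u=1_{\{X\le\delta_{z_k}\}}$ on block $k$. This defines a control law, because an equation with bounded measurable drift and additive Brownian noise has a strong solution \citep{zvonkin}. It satisfies \eqref{third} by Lemma \ref{lem:barrier}, and it has $E_k=0$. So the average regret of the given strategy is at least
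\begin{equation}\label{gapsum}
\sum_{k=1}^nE_k-C(1+n\mu)\log^3T .
\end{equation}

\emph{No control suits both signs.} Let $g=g_1+g_{-1}$. Since $\delta_1\le-\mu$ and $\delta_{-1}\ge\mu$, we have
\[
g\ge2\mu u\ \text{ for }x\ge0,\qquad g\ge2\mu(1-u)\ \text{ for }x\le0,\qquad g\ge\mu\ \text{ for }|x|\le\mu/2 .
\]
Define $\chi$ by $\chi(0)=0$ and $\chi'(x)=(-1)\vee(2x/\mu)\wedge1$, so that $0\le\chi(x)\le|x|$. For $|x|>\mu/2$ we have $\chi''=0$ and $b\chi'\le-\frac12+g/\mu$. For $|x|<\mu/2$ we have $b\chi'+\frac12\chi''\le\frac32+1/\mu$. In both cases, and for both signs,
\begin{equation}\label{lyap}
b\chi'+\tfrac12\chi''\le-\tfrac12+2g/\mu^2 .
\end{equation}

Consider block $k$, which starts at $s=(k-1)l$, and put
\[
\zeta_t=\xi_t-\xi_s+(t-s)=z_k\mu(t-s)+W_t-W_s .
\]
Given $\xi|_{[0,t]}$, the odds of $z_k=1$ are $e^{2\mu\zeta_t}$. Let $\tau$ be the first time at which $|\zeta|$ reaches $1/(2\mu)=4\sqrt l$, or the end of the block if that comes first. Before $\tau$ each sign has conditional probability at least $1/4$. By Doob's inequality $\P(\tau<s+l)\le1/9$, so $\E(\tau-s)\ge l/2$. Since $(X_t,u_t)$ is a function of $\xi|_{[0,t]}$, It\^o's formula and \eqref{lyap} give
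\[
E_k\ge\frac14\E\int_s^\tau g(X_t,u_t)\,dt\ge\frac{\mu^2}8\Big(\frac l4-\E|X_s|\Big).
\]
We have $\mu^2l=1/64$, and $\E|X_s|\le C\log T$ by \eqref{third}. So for large $T$ every $E_k$ exceeds a universal positive constant. As $n\ge T^{1/3}$ and $\mu\le T^{-1/6}$, the error term in \eqref{gapsum} is $o(n)$, uniformly in $V$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}\label{sec:prooflinear}

In several dimensions a saturated control need not reverse, so the argument of Lemma \ref{lem:track} is not available. Instead, after each change of the weights we temporarily give some weight to the cautious adviser. This frees just enough of the input to remove the lag.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\emph{A low gain feedback.} There are a matrix $F$ and numbers $\alpha,K>0$ such that
\begin{equation}\label{lowgain}
|e^{t(A+BF)}|\le Ke^{-2\alpha t},\qquad |Fe^{t(A+BF)}|\le\frac r{12D}e^{-2\alpha t},\qquad t\ge0 .
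\end{equation}
We recall the construction of \citet{zhou}. Split $\R^d$ into the stable and the centre subspace of $A$, and let $F$ vanish on the former. The pair $(A_c,B_c)$ on the latter is controllable. For $a>0$ put
\[
P^{-1}=\int_0^\infty e^{-2at}e^{-tA_c}B_cB_c^\top e^{-tA_c^\top}dt,\qquad F=-B_c^\top P .
\]
Then $P(A_c+B_cF)+(A_c+B_cF)^\top P\le-2aP$, and so $|Fe^{t(A_c+B_cF)}|\le|B_c||P|e^{-at}$. For $y\ne0$, the function $B_c^\top e^{-tA_c^\top}y$ is a nonzero exponential polynomial with imaginary exponents, so it is not square integrable. By monotonicity and compactness of the unit sphere, $P\to0$ as $a\to0$. The matrix $A+BF$ is block triangular with stable diagonal blocks. Thus \eqref{lowgain} holds if we take first $a$ and then $\alpha$ small enough.

\emph{The strategy.} Put $y^i=\cG(u^i-v)$, $z=\cG(u-v)$ and $Y^i=X+y^i-z$. These paths can be computed without knowing $\gamma$. We use the weights of plain WPA with
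\[
\cA_k=\{i\in\cA_{k-1}:|y^i_{t_k}|\le2D\}
\]
and with constants $R,\Lambda$ that are fixed below. If no adviser is left we use $u=v$. Let $h$ be so small that $\beta:=e^{-\alpha h}\ge1/2$ and that $|y^i|\le3D$ on $[t_k,t_{k+1}]$ for $i\in\cA_k$.

Let $\bar y$ and $\bar u$ be the weighted averages of the $y^i$ and the $u^i$. The jump of $\bar y$ at $t_k$ is $\Delta_k$, so $|\Delta_k|\le6D$. Define $\lambda_k\in[0,1]$ by
\[
\lambda_0=0,\qquad \lambda_k=\beta\lambda_{k-1}+w_k,\qquad w_k=(1-\beta\lambda_{k-1})\frac{|\Delta_k|}{6D}.
\]
On $[t_k,t_{k+1})$ we use
\[
u_t=(1-\lambda_k)\bar u_t+\lambda_kv_t+Ff_t,\qquad f_t:=z_t-(1-\lambda_k)\bar y_t .
\]
Then $f_0=0$ and $\dot f=(A+BF)f$ inside each cell. In particular, $u$ is determined at the start of the cell.

\emph{Feasibility.} The jump of $f$ at $t_j$ equals $-(1-\lambda_{j-1})\Delta_j+(\lambda_j-\lambda_{j-1})\bar y_{t_j}$. Since $|\bar y_{t_j}|\le2D$, its norm is at most $c_j:=8Dw_j+2D(1-\beta)\lambda_{j-1}$. We have $\lambda_k=\sum_{j\le k}\beta^{k-j}w_j$ and $\lambda_{j-1}\le\beta^{j-k-1}\lambda_k$ for $j\le k$. Hence
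\[
\sum_{j=1}^k\beta^{2(k-j)}c_j\le8D\lambda_k+2D\lambda_k/\beta\le12D\lambda_k .
\]
By \eqref{lowgain}, on $[t_k,t_{k+1})$ we therefore have $|Ff_t|\le r\lambda_k$ and $|f_t|\le12DK\lambda_k$. The first bound and the convexity of $\cU$ show that $u_t\in\cU$.

\emph{The regret.} Let $\|X^v\|\le D$ and $\|X^{u^i}\|\le D$. Then $|y^i|=|X^{u^i}-X^v|/\gamma\le2D$, so $i\in\cA_n$. We have $|z|\le(3+12K)D$ and $X=X^v+\gamma z$. Consequently $|X|\le R$ and \eqref{bounded} hold with a constant $R$ and with $\omega=Ch$, whatever the weights are. Furthermore,
\[
|\bar Y_t-X_t|=|\bar y_t-z_t|\le(3+12K)D\lambda_k\ \text{ on }[t_k,t_{k+1}),\qquad
\sum_{k=0}^{n-1}h\lambda_k\le\frac h{1-\beta}\sum_{k=1}^{n-1}w_k\le\frac1{3\alpha D}\sum_{k=1}^{n-1}|\Delta_k| .
\]
With $\Lambda=2R(1+4K)/\alpha$ it follows that
\[
\int_0^T|X_t|^2dt\le\int_0^T|\bar Y_t|^2dt+\Lambda\sum_{k=1}^{n-1}|\Delta_k| .
\]
If $h$ is also so small that $\rho\le1/2$ and $T\omega^2\le1$, Proposition \ref{prop:weights} gives
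\[
\int_0^T\big(|X_t|^2-|Y^i_t|^2\big)dt\le\frac1\eta\log\frac1{\pi(i)}+1 .
\]
Finally, $Y^i=(1-\gamma^{-1})X+\gamma^{-1}X^{u^i}$ is a convex combination. Hence $|X|^2-|X^{u^i}|^2\le\gamma(|X|^2-|Y^i|^2)$, and the theorem follows from $\gamma\le\Gamma$.
\end{proof}

\end{document}
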